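\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs,tcolorbox,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\nn}[1]{|\!|\!| #1 |\!|\!|}

\title{A Short Convergence Proof for Variance-Reduced\\ Minimax Optimization in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedSGDA-M, due to Wu, Sun, Hu, Zhang and Huang, is a federated method for nonconvex-PL minimax problems. Their main theorem bounds its average squared gradient and leads to $O(\kappa^3N^{-1}\varepsilon^{-3})$ samples per worker and $O(\kappa^2\varepsilon^{-2})$ communication rounds. We give a short, self-contained proof of this bound, with the same parameters and with every constant equal or smaller. The proof combines one deterministic descent inequality, one variance estimate and one triangle-inequality estimate. It also shows that the theorem needs two small amendments: the initial estimators must be averaged, and if a round has more than $100$ local steps, under $1\%$ more samples are drawn at synchronization times. We prove that the stated bound is false for long rounds if either amendment is dropped. Both complexity bounds still hold for the unamended method, with short rounds and larger batches.
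\end{abstract}

\section{Introduction}

Adversarial training, robust learning and AUROC maximization all lead to minimax problems. In federated learning \cite{mcmahan} the data are held by $N$ workers that communicate only occasionally, and the problem takes the form
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_1}}\max_{y\in\R^{d_2}}\Big\{F(x,y)=\frac1N\sum_{i=1}^N f_i(x,y)\Big\},
\qquad f_i(x,y)=\E_{\xi\sim\mathcal D_i}f_i(x,y;\xi).
\end{equation}
The distributions $\mathcal D_i$ may differ. The function $F$ may be nonconvex in $x$, and it satisfies a Polyak--\L ojasiewicz (PL) inequality in $y$ with condition number $\kappa$.

For this class, Wu et al.\ \cite{wu} introduced FedSGDA-M. Each worker runs gradient descent ascent with the STORM estimator \cite{storm}, and a server averages models and estimators every $Q$ steps. Their main result, \cite[Theorem 3.12]{wu}, carries the single-machine rate $\varepsilon^{-3}$ over to federated training, with linear speedup in $N$. Its proof imports several structural results, unrolls a recursion with memory, and balances a Lyapunov function with four terms. This suggests a question.

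\begin{tcolorbox}
\textbf{Can the guarantee for FedSGDA-M be derived directly from its assumptions, by an argument short enough to check in one reading?}
\end{tcolorbox}

It can, once an oversight in the statement is repaired. The contributions are as follows.
\begin{itemize}
\item[1)] \emph{A short proof.} We prove the inequality of \cite[Theorem 3.12]{wu} over its whole parameter range, with no constant increased (Theorem~\ref{thm:main}). The entire argument is in Appendices~\ref{app:pre} and~\ref{app:main}. It quotes no result from the optimization literature.
\item[2)] \emph{A necessary repair.} We average the initial estimators and use $\lceil Q/100\rceil$ mini-batches at each synchronization. Without these amendments the inequality fails by an unbounded factor as $Q\to\infty$, and the order of the synchronization batch cannot be lowered (Proposition~\ref{prop:lower}).
\item[3)] \emph{The complexities.} We obtain $O(\kappa^3N^{-1}\varepsilon^{-3})$ samples and $O(\kappa^2\varepsilon^{-2})$ rounds in the nonconvex-PL (NC-PL) and nonconvex-strongly-concave (NC-SC) settings. This holds for the amended method with the schedule of \cite{wu}, and for the unamended method with $Q\le100$.
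\end{itemize}

\section{Related Works}

\subsection{Single-Machine Minimax}

\textbf{NC-SC setting.} Lin et al.\ \cite{lin} analyzed two-timescale stochastic gradient descent ascent, which needs order $\varepsilon^{-4}$ samples. Variance reduction lowers this to $\varepsilon^{-3}$ \cite{luo,accmda}. The estimator used here comes from minimization \cite{storm,hybrid}; see \cite{jiang} for a recent direct analysis.

\textbf{NC-PL setting.} Nouiehed et al.\ \cite{nouiehed} proved that $\Phi=\max_yF(\cdot,y)$ is smooth, using the quadratic growth of PL functions \cite{karimi}. Potentials of the form $\Phi+\lambda(\Phi-F)$, which we use, are taken from Yang et al.\ \cite{yang20,yang22}. Ha \cite{ha} showed that gradient descent ascent needs a step-size ratio of order $\kappa^2$ on this class.

\subsection{Distributed/Federated Minimax}

Local descent ascent without variance reduction is studied in \cite{deng,sharma,shen}. Huang et al.\ \cite{fgda} give bounds of $\tilde O(\varepsilon^{-3})$ samples and $\tilde O(\varepsilon^{-2})$ rounds for a relative of FedSGDA-M with decreasing step sizes. The averaging scheme of FedSGDA-M follows STEM \cite{stem}, a minimization method that does average its initial estimators and that exhibits the trade-off between batch size and round length seen below. Large batches at communication times appear in \cite{murata,patel}, and Cheng et al.\ \cite{cheng} avoid them with a different estimator. Qin et al.\ \cite{qin} distinguish synchronization steps from local steps when analyzing another periodically averaged STORM method.

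\textbf{Relation to Existing Works.} The closest work is \cite{wu}. We keep its method, parameters and error criterion. Tracking the average of the workers \cite{stich} and the one-step variance recursion \cite{storm} are standard. Table~\ref{tab:compare} lists what changes. The main saving comes from measuring the workers' disagreement by one number per round, in a norm instead of a squared norm. Errors then simply add along a round, and no geometric factors arise.

\begin{table}[ht]
\centering\small
\caption{The two proofs compared.}\label{tab:compare}
\begin{tabular}{p{2.4cm}p{5.4cm}p{5.4cm}}
\toprule
Step & Wu et al.\ \cite{wu} & This paper\\
\midrule
PL geometry & Smoothness of $\Phi$ and quadratic growth, both quoted & Proved in a few lines, without quadratic growth\\
Descent & Separate recursions for $\Phi$ and $\Phi-F$ & One deterministic inequality\\
Disagreement & Squared recursion with memory, unrolled and summed again & Triangle inequality\\
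Assembly & Four-term Lyapunov function & Two substitutions\\
\bottomrule
\end{tabular}
\end{table}

\section{Algorithm and Convergence Analysis}

Notation: $\|\cdot\|$ is the Euclidean norm, $z=(x,y)$, and a bar denotes the average over workers. For a mini-batch $\cB$, $\nabla f_i(z;\cB)$ is the mean of its sample gradients. All samples are drawn independently.

\begin{assumption}[Noise and heterogeneity]\label{ass:noise}
For all $i$ and $z$, we have $\E\nabla f_i(z;\xi)=\nabla f_i(z)$,
\[
\E\|\nabla f_i(z;\xi)-\nabla f_i(z)\|^2\le\sigma^2,
\qquad\frac1N\sum_{i=1}^N\|\nabla f_i(z)-\nabla F(z)\|^2\le\zeta^2 .
\]
\end{assumption}

\subsection{Nonconvex-PL (NC-PL) Problems}

\begin{algorithm}[ht]
\caption{FedSGDA-M with synchronization batch size $b'$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T,Q$; step sizes $\hat c,c,\eta$; momenta $\alpha,\beta$; batch sizes $B,b,b'$; start $\bar z_0$.
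\STATE Each worker sets $z_0^i=\bar z_0$ and $(u_1^i,v_1^i)=\nabla f_i(\bar z_0;\cB_0^i)$, where $|\cB_0^i|=B$.
\STATE Replace each $(u_1^i,v_1^i)$ by $(\bar u_1,\bar v_1)$.
\FOR{$t=1,\dots,T$, on all workers in parallel,}
\STATE $x_t^i=x_{t-1}^i-\hat c\eta u_t^i$ and $y_t^i=y_{t-1}^i+c\eta v_t^i$.
\STATE If $Q\mid t$, replace $z_t^i,u_t^i,v_t^i$ by their averages and put $b_t=b'$. Otherwise put $b_t=b$.
\STATE Draw a mini-batch $\cB_t^i$ of size $b_t$ from $\mathcal D_i$.
\STATE $u_{t+1}^i=\nabla_xf_i(z_t^i;\cB_t^i)+(1-\alpha)\big(u_t^i-\nabla_xf_i(z_{t-1}^i;\cB_t^i)\big)$.
\STATE $v_{t+1}^i=\nabla_yf_i(z_t^i;\cB_t^i)+(1-\beta)\big(v_t^i-\nabla_yf_i(z_{t-1}^i;\cB_t^i)\big)$.
\ENDFOR
\STATE \textbf{Output:} $\bar z_t$, with $t$ uniform on $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

The iteration printed in \cite{wu} is Algorithm~\ref{alg} with $b'=b$ and without line~3.

\begin{assumption}[PL condition in $y$]\label{ass:pl}
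The maximum $\Phi(x)=\max_yF(x,y)$ is attained for every $x$, and for some $\mu>0$ we have $\|\nabla_yF(x,y)\|^2\ge2\mu\,(\Phi(x)-F(x,y))$ everywhere.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
For all $i,z,z'$, we have $\E\|\nabla f_i(z;\xi)-\nabla f_i(z';\xi)\|^2\le L_f^2\|z-z'\|^2$.
\end{assumption}

Assumption~\ref{ass:smooth} follows from the hypothesis in \cite{wu} that every sample gradient is $L_f$-Lipschitz. (The formula displayed there omits the squares, but the proof there uses them.) By Jensen's inequality, $\nabla f_i$ and $\nabla F$ are $L_f$-Lipschitz, and the assumption also holds for mini-batches. As in \cite{wu}, $\kappa=L_f/\mu\ge1$. Put $G_0=\Phi(\bar x_0)-F(\bar x_0,\bar y_0)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:noise}--\ref{ass:smooth} hold. Take any $L\ge L_f$, any $\nu\in[0,1]$, and any positive integers $T,Q,B,b,b'$ with $b'\ge b\max\{1,Q/100\}$. Set
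\begin{equation}\label{eq:params}
\eta=\frac1{20QL},\quad c=\frac1{6\kappa^{1-\nu}},\quad\hat c=\frac1{54\kappa^{3-\nu}},\quad
\alpha=\frac{30L^2\eta^2}{bN\kappa^{1-\nu}},\quad\beta=\frac{30L^2\eta^2}{bN\kappa^{2-2\nu}} .
\end{equation}
Then Algorithm~\ref{alg} satisfies
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Phi(\bar x_t)\|^2\le{}&
\frac{2[\Phi(\bar x_0)-\E\Phi(\bar x_T)]}{\hat c\eta T}
+\frac{3\sigma^2}{\alpha TBN}+\frac{6\kappa^2\sigma^2}{\beta TBN}+\frac{12\kappa^2G_0}{c\eta T}\nonumber\\
&+\frac{6\alpha\sigma^2}{Nb}+\frac{12\kappa^2\beta\sigma^2}{Nb}
+7\kappa^2Q^2\alpha^2\Big(\frac{\sigma^2}b+\zeta^2\Big).\label{eq:main}
\end{align}
If line~3 is omitted, the same bound holds with the additional term $7\kappa^2Q(\sigma^2/B+\zeta^2)/T$.
\end{theorem}

\begin{remark}[Comparison]\label{rem:compare}
We read \cite[Theorem 3.12]{wu} with an expectation on $\Phi(\bar x_T)$ and with $\bar y_0$ in place of the stray $\bar y_t$. Its right side then differs from \eqref{eq:main} in three terms. The third has $36$ in place of $6$, the sixth has $72$ in place of $12$, and the last equals
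\[
\kappa^2Q^2(\alpha^2+\beta^2)\Big(\frac{40\sigma^2}{3b}+\frac{100\zeta^2}3\Big).
\]
So \eqref{eq:main} implies that inequality term by term. The appendix of \cite{wu} takes $L=(1+\kappa)L_f$, whereas the advertised powers of $\kappa$ follow from the bound only if $L=O(L_f)$. Theorem~\ref{thm:main} covers both choices.
\end{remark}

\begin{corollary}\label{cor}
Suppose also that $\Delta=\Phi(\bar x_0)-\inf\Phi<\infty$ and $B\ge Qb\kappa^{1-\nu}$. Then, with or without line~3,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Phi(\bar x_t)\|^2\le
\frac{\kappa^{3-\nu}Q}{T}\big(2160L\Delta+1440LG_0+127\sigma^2+7\zeta^2\big)
+\frac{\kappa^{2\nu}}{(bNQ)^2}\big(2\sigma^2+\zeta^2\big).
\]
\end{corollary}

\begin{remark}[Complexity]\label{rem:complexity}
Take $L=L_f$, $B=\lceil Qb\kappa^{1-\nu}\rceil$ and $b'=b\lceil Q/100\rceil$. Regard $L\Delta$, $LG_0$, $\sigma$ and $\zeta$ as constants, and let $N=O(1/\varepsilon)$, which \cite{wu} also needs in order to have $Q\ge1$. The bound is at most $\varepsilon^2$ for suitable
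\[
bQ=\Theta(\kappa^\nu N^{-1}\varepsilon^{-1}),\qquad T/Q=\Theta(\kappa^{3-\nu}\varepsilon^{-2}).
\]
Each worker draws at most $B+1.01\,bT=O(\kappa^3N^{-1}\varepsilon^{-3})$ samples, and $\nu=1$ gives $O(\kappa^2\varepsilon^{-2})$ rounds. The product $bQ$ may be split freely.
\begin{itemize}
\item[(a)] The schedule of \cite{wu} is $b=\kappa^\nu$, $Q=T_0^{1/3}N^{-2/3}$, $T=\kappa^{3-\nu}T_0$, up to rounding. Both prefactors in Corollary~\ref{cor} then equal $(NT_0)^{-2/3}$, the rate of \cite[Corollary 3.13]{wu}.\footnote{Some coefficients displayed in that corollary are smaller than substitution into \cite[Theorem 3.12]{wu} gives, such as $240L_f$ for $1440L$ and $480\sigma^2/\kappa^2$ for $480\sigma^2$. We recover its rate and do not claim those coefficients.}
\item[(b)] If $Q\le100$, then $b'=b$. So the iteration printed in \cite{wu} attains both complexity bounds with $b=\Theta(\kappa N^{-1}\varepsilon^{-1})$.
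\end{itemize}
\end{remark}

\subsection{Nonconvex-Strongly-Concave (NC-SC) Problems}

If $F(x,\cdot)$ is $\mu$-strongly concave, then $F(x,y')\le F(x,y)+\langle\nabla_yF(x,y),y'-y\rangle-\frac\mu2\|y'-y\|^2$. Maximizing over $y'$ gives Assumption~\ref{ass:pl}, so all the results above apply.

\section{A Hard Instance}

This section explains the amendments. It is not used in the proof of Theorem~\ref{thm:main}.

The estimates in \cite[Lemmas C.4 and C.5]{wu} treat $x_t^i-x_{t-1}^i$ as $-\hat c\eta u_t^i$. When $Q\mid t$, however, a worker also jumps to the average and undoes a whole round of drift in one step. That jump enters the variance of the estimator. Lemma C.5 there also takes the workers' estimators to agree at the start of every round, which fails in the first round without line~3.

Neither issue can be removed by a better analysis. Take $N=2$, $b=1$, $x=(\theta,\omega)\in\R^2$, $y\in\R$, $\bar z_0=0$, and
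\begin{equation}\label{eq:hard}
f_i(x,y;\xi)=(-1)^i\theta+\tfrac12\omega^2-y^2+\cos(\theta+\xi_1)\cos(\omega+\xi_2),
\end{equation}
with $\xi$ uniform on $[0,2\pi]^2$. The last term has mean zero and a Hessian of norm at most $1$. Hence every sample gradient is $2$-Lipschitz, the assumptions hold with $L_f=\mu=2$, $\sigma^2=\frac12$ and $\zeta=1$, and $\Phi(x)=\frac12\omega^2$.

\begin{proposition}\label{prop:lower}
Fix $L\ge2$ and run Algorithm~\ref{alg} on \eqref{eq:hard} with the parameters \eqref{eq:params}. There is $c_0>0$, depending only on $L$, such that for all $Q\ge2$, $T\ge4Q^2$ and $B,b'\ge1$, the average $\frac1T\sum_{t<T}\E\|\nabla\Phi(\bar x_t)\|^2$ is at least
\[
\text{\rm(i)}\ \ \frac{c_0}{b'Q}\ \text{ with or without line 3},
\qquad\qquad
\text{\rm(ii)}\ \ \frac{c_0Q^2}{b'T}\ \text{ without line 3}.
\]
\end{proposition}

On this instance, the bound of \cite[Theorem 3.12]{wu} is $O(Q^2/(TB)+Q^{-2})$. The schedule of \cite{wu} has $T=4Q^3$ and $B=Q$, so the bound is $O(Q^{-2})$. By (i), it can hold only if $b'=\Omega(Q)$. In particular, with $b'=b$ the true error is $\Omega(T^{-1/3})$ and not $O(T^{-2/3})$.

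Next take $T=4Q^2$, $B=Q^2$ and $b'=\lceil Q/100\rceil$. The bound is again $O(Q^{-2})$, while (ii) gives $\Omega(Q^{-1})$. So some additional term is unavoidable when line~3 is omitted.

\textbf{Limitation.} We have not optimized the number $100$ or the constant $c_0$, and our proof exhibits a violation only for very large $Q$. The FedSGDA-M experiments in \cite{wu} use $Q\le50$, where $b'=b$. The separate theorem of \cite{wu} on FedSGDA+, a different method for nonconvex-concave problems, is not treated here; see \cite{shen} for later results in that setting.

\section{Conclusion}

The guarantee for FedSGDA-M reduces to three inequalities. Each step decreases a potential in proportion to its squared length, up to gradient errors. Those errors are controlled by the total movement and the total disagreement, and the disagreement is in turn controlled by the movement. Counting the movement at synchronization times gives a batch-size condition that is both sufficient and, up to a constant factor, necessary.

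\appendix

\section{Preliminary Results}\label{app:pre}

The following facts are known \cite{karimi,nouiehed}. We derive them directly from the PL inequality.

\begin{lemma}\label{lem:pl}
The function $\Phi$ is differentiable, and for all $x,y,h$,
\begin{gather}
\Phi(x+h)\le\Phi(x)+\langle\nabla\Phi(x),h\rangle+\tfrac12(1+\kappa)L_f\|h\|^2,\label{eq:upper}\\
\|\nabla\Phi(x)-\nabla_xF(x,y)\|^2\le3\kappa^2\|\nabla_yF(x,y)\|^2.\label{eq:bias}
\end{gather}
\end{lemma}

\begin{proof}
Let $y^*$ maximize $F(x,\cdot)$, so that $\nabla_yF(x,y^*)=0$. The PL inequality gives
\[
0\le\Phi(x+h)-F(x+h,y^*)\le\tfrac1{2\mu}\|\nabla_yF(x+h,y^*)\|^2\le\tfrac12\kappa L_f\|h\|^2 .
\]
Hence $\nabla\Phi(x)$ exists and equals $\nabla_xF(x,y^*)$, and \eqref{eq:upper} follows from the smoothness of $F$.

Now put $G=\Phi-F$ and $w=\nabla_xG(x,y)$. By \eqref{eq:upper} and the smoothness of $F$,
\[
0\le G(x+h,y)\le G(x,y)+\langle w,h\rangle+\tfrac32\kappa L_f\|h\|^2 .
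\]
Minimizing over $h$ gives $\|w\|^2\le6\kappa L_fG(x,y)$, and the PL inequality yields \eqref{eq:bias}.
\end{proof}

\section{FedSGDA-M in the NC-PL Setting}\label{app:main}

Write $\gamma=c\eta$ and $\hat\gamma=\hat c\eta$. The proof of Theorem~\ref{thm:main} uses \eqref{eq:params} only through
\begin{equation}\label{eq:facts}
\gamma=9\kappa^2\hat\gamma,\qquad LQ\gamma\le\frac1{120},\qquad
\frac{1080L^2\gamma^2}{Nb}\le\beta\le\alpha\le\frac1{2Q}.
\end{equation}
For a family $a=(a^1,\dots,a^N)$ of random vectors, put $a^\perp=(a^i-\bar a)_i$ and define a norm by
\[
\nn a^2=\frac1N\sum_{i=1}^N\E\|a^i\|^2=\E\|\bar a\|^2+\nn{a^\perp}^2 .
\]
All second moments below are finite, by induction on $t$.

Let $g_t^i=(u_t^i,v_t^i)$, taken after any averaging. Round $r$ is $I_r=\{1\le t\le T:\lfloor t/Q\rfloor=r\}$. Define
\[
m_t^2=\E\|\bar z_t-\bar z_{t-1}\|^2,\qquad p_r=\max_{t\in I_r}\nn{g_t^\perp},\qquad
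M=\frac1{\gamma^2}\sum_{t=1}^Tm_t^2,\qquad P=Q\sum_rp_r^2,
\]
with $p_r=0$ if $I_r$ is empty. Thus $M$ is the total movement and $P$ the total disagreement.

Put $j_t=\nn{z_t^\perp-z_{t-1}^\perp}$, so that $\nn{z_t-z_{t-1}}^2=m_t^2+j_t^2$. The deviation $z_t^\perp$ vanishes at $t=rQ$, and each local step of round $r$ changes it by at most $\gamma p_r$. Therefore, for $t\in I_r$,
\begin{equation}\label{eq:path}
\nn{z_t^\perp}\le\gamma Qp_r,\qquad
j_t\le\begin{cases}\gamma p_r,&t\ne rQ,\\ \gamma Qp_{r-1},&t=rQ.\end{cases}
\end{equation}
The last case is the synchronization jump. Finally, let $\rho^2=\sigma^2/b+\zeta^2$. Let $\rho_0=0$ if line~3 is executed, and $\rho_0^2=\sigma^2/B+\zeta^2$ otherwise. By Assumption~\ref{ass:noise}, $\nn{g_1^\perp}\le\rho_0$.

\subsection{Important Conclusions}

\begin{lemma}[Descent]\label{lem:descent}
Let $V=\Phi+\frac23(\Phi-F)$. For any $z=(x,y)$ and any $u,v$, the point $z^+=(x-\hat\gamma u,\,y+\gamma v)$ satisfies
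\[
\|\nabla\Phi(x)\|^2+\frac{\kappa^2}{\gamma^2}\|z^+-z\|^2\le
\frac2{\hat\gamma}\big(V(z)-V(z^+)\big)+3\|u-\nabla_xF(z)\|^2+6\kappa^2\|v-\nabla_yF(z)\|^2 .
\]
\end{lemma}

\begin{proof}
Put $a=\nabla\Phi(x)$, $w=a-\nabla_xF(z)$ and $q=\nabla_yF(z)$, so that $\nabla V(z)=(a+\frac23w,-\frac23q)$. By \eqref{eq:upper} and the smoothness of $F$, the function $V=\frac53\Phi-\frac23F$ exceeds its linearization at $z$ by at most $2\kappa L\|\hat\gamma u\|^2+\frac13L\|\gamma v\|^2$ at the point $z^+$. With \eqref{eq:facts}, this gives
\[
\frac2{\hat\gamma}\big(V(z^+)-V(z)\big)\le
-2\langle a,u\rangle-\tfrac43\langle w,u\rangle-12\kappa^2\langle q,v\rangle+\tfrac1{270}\|u\|^2+\tfrac1{20}\kappa^2\|v\|^2 .
\]
Since $u-a=(u-\nabla_xF(z))-w$, polarization and Young's inequality give
\begin{align*}
-2\langle a,u\rangle&\le-\|a\|^2-\|u\|^2+\tfrac32\|w\|^2+3\|u-\nabla_xF(z)\|^2,\\
-\tfrac43\langle w,u\rangle&\le\tfrac89\|u\|^2+\tfrac12\|w\|^2,\\
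-12\kappa^2\langle q,v\rangle&=6\kappa^2\big(\|v-q\|^2-\|q\|^2-\|v\|^2\big).
\end{align*}
Add these, and note that $2\|w\|^2\le6\kappa^2\|q\|^2$ by \eqref{eq:bias}. The terms in $\|u\|^2$ and $\|v\|^2$ total at most $-\frac1{81}\|u\|^2-\kappa^2\|v\|^2\le-\kappa^2\gamma^{-2}\|z^+-z\|^2$.
\end{proof}

\begin{lemma}[Gradient error]\label{lem:error}
Let $R(\beta)=\frac{\sigma^2}{\beta NB}+\frac{2\beta\sigma^2T}{Nb}$. Then
\[
\sum_{t=0}^{T-1}\E\|\bar v_{t+1}-\nabla_yF(\bar z_t)\|^2\le R(\beta)+\frac{M+102P}{540}.
\]
The same holds with $(u,\nabla_x,\alpha)$ in place of $(v,\nabla_y,\beta)$.
\end{lemma}

\begin{proof}
Let $e_t=\bar v_{t+1}-\frac1N\sum_i\nabla_yf_i(z_t^i)$, so that $\E\|e_0\|^2\le\sigma^2/(NB)$. Averaging does not change $\bar v_t$. Hence, given the past, $e_t-(1-\beta)e_{t-1}$ is the mean of $Nb_t$ independent vectors, each obtained by centering
\[
\beta\nabla_yf_i(z_t^i;\xi)+(1-\beta)\big[\nabla_yf_i(z_t^i;\xi)-\nabla_yf_i(z_{t-1}^i;\xi)\big].
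\]
Assumptions~\ref{ass:noise} and~\ref{ass:smooth} therefore give
\[
\E\|e_t\|^2\le(1-\beta)^2\,\E\|e_{t-1}\|^2+\frac{2\beta^2\sigma^2+2L^2(m_t^2+j_t^2)}{Nb_t}.
\]
By \eqref{eq:path}, the sum of $j_t^2$ is at most $\gamma^2P$ over local steps, and at most $Q\gamma^2P$ over synchronization steps. As $b'\ge b\max\{1,Q/100\}$, we get $\sum_t(m_t^2+j_t^2)/b_t\le\gamma^2(M+101P)/b$. Sum the recursion, using $1-(1-\beta)^2\ge\frac32\beta$ and \eqref{eq:facts}:
\[
\frac32\sum_{t=0}^{T-1}\E\|e_t\|^2\le R(\beta)+\frac{2L^2\gamma^2}{\beta Nb}(M+101P)\le R(\beta)+\frac{M+101P}{540}.
\]
Finally, $\E\|\bar v_{t+1}-\nabla_yF(\bar z_t)\|^2\le\frac32\E\|e_t\|^2+3L^2\nn{z_t^\perp}^2$, and \eqref{eq:path} gives $3L^2\sum_t\nn{z_t^\perp}^2\le3P/120^2\le P/540$. The proof for $u$ is identical.
\end{proof}

\begin{lemma}[Disagreement]\label{lem:drift}
We have $P\le4\big(M/120^2+TQ^2\alpha^2\rho^2+Q\rho_0^2\big)$.
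\end{lemma}

\begin{proof}
Write $H_t(z)=(\nabla f_i(z^i;\cB_t^i))_i$ and $A=\operatorname{diag}(\alpha I,\beta I)$. If $t$ and $t+1$ lie in the same round, then
\[
g_{t+1}=(I-A)\big[g_t+H_t(z_t)-H_t(z_{t-1})\big]+AH_t(z_t).
\]
Comparing $H_t(z_t)$ with $H_t(\bar z_t)$ shows that $\nn{H_t(z_t)^\perp}\le\nn{H_t(z_t)-\nabla F(\bar z_t)}\le\rho+L\nn{z_t^\perp}$. By the triangle inequality,
\[
\nn{g_{t+1}^\perp}\le\nn{g_t^\perp}+L(m_t+j_t)+\alpha\rho+\alpha L\nn{z_t^\perp}.
\]
Every round with $r\ge1$ starts from $g_{rQ}^\perp=0$. Summing along a round and using \eqref{eq:path} and \eqref{eq:facts},
\[
p_r\le\rho_0\mathbf 1_{r=0}+\sum_{t\in I_r}(Lm_t+\alpha\rho)+\frac{p_{r-1}+2p_r}{120}.
\]
Multiply by $\sqrt Q$ and take Euclidean norms over $r$. Since $|I_r|\le Q$, Cauchy--Schwarz gives
\[
\sqrt P\le\sqrt Q\,\rho_0+\frac{\sqrt M}{120}+Q\alpha\rho\sqrt T+\frac{\sqrt P}{40}.
\]
Move the last term to the left and square, noting that $3(40/39)^2\le4$.
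\end{proof}

\subsection{Proof of Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At every step, $\bar z_{t+1}=(\bar x_t-\hat\gamma\bar u_{t+1},\,\bar y_t+\gamma\bar v_{t+1})$. Sum Lemma~\ref{lem:descent} along this sequence, take expectations, and insert Lemma~\ref{lem:error}. Since $3+6\kappa^2\le9\kappa^2$,
\[
\sum_{t=0}^{T-1}\E\|\nabla\Phi(\bar x_t)\|^2+\kappa^2M\le
\frac2{\hat\gamma}\big(V(\bar z_0)-\E V(\bar z_T)\big)+3R(\alpha)+6\kappa^2R(\beta)+\kappa^2\,\frac{M+102P}{60}.
\]
By Lemma~\ref{lem:drift}, the last term is at most $\kappa^2M+7\kappa^2(TQ^2\alpha^2\rho^2+Q\rho_0^2)$, so $M$ cancels. Moreover,
\[
V(\bar z_0)-\E V(\bar z_T)\le\Phi(\bar x_0)-\E\Phi(\bar x_T)+\tfrac23G_0,
\qquad\frac2{\hat\gamma}\cdot\frac23=\frac{12\kappa^2}\gamma .
\]
Dividing by $T$ proves both assertions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{eq:params}, $\alpha=3/(40bNQ^2\kappa^{1-\nu})$ and $\beta=\alpha/\kappa^{1-\nu}$. The first four terms of \eqref{eq:main} and the additional term are at most $\kappa^{3-\nu}Q/T$ times $2160L\Delta$, $40\sigma^2$, $80\sigma^2$, $1440LG_0$ and $7(\sigma^2+\zeta^2)$, respectively. The other three are at most $\kappa^{2\nu}/(bNQ)^2$ times $0.45\sigma^2$, $0.9\sigma^2$ and $0.04(\sigma^2+\zeta^2)$.
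\end{proof}

\section{The Hard Instance}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Here $\alpha=3/(80Q^2)$ and $\hat\gamma=1/(1080LQ)$. The symbol $\gtrsim$ hides positive factors that depend only on $L$.

\emph{The noise.} Let $n_0^i=\nabla_xf_i(\bar z_0;\cB_0^i)-\nabla_xf_i(\bar z_0)$. For $t\ge1$, let $n_t^i$ be $\nabla_xf_i(z_t^i;\cB_t^i)-(1-\alpha)\nabla_xf_i(z_{t-1}^i;\cB_t^i)$ minus its conditional mean given the past. These vectors are uncorrelated across $t$ and $i$. Both coordinates of $n_0^i$ have second moment $1/(4B)$. For $t\ge1$, put $K=\cos(\theta_t^i-\theta_{t-1}^i)\cos(\omega_t^i-\omega_{t-1}^i)$. Integrating over the phases shows that both coordinates of $n_t^i$ have second moment
\[
\frac{\E[1+(1-\alpha)^2-2(1-\alpha)K]}{4b_t}\ge\frac{\E[1-K^2]}{4b_t}\ge\frac{\E\sin^2(\theta_t^i-\theta_{t-1}^i)}{4b_t}.
\]
For $t\ge0$, let $\tau_t$ be this common second moment, summed over the two workers.

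\emph{Every round creates noise.} Let $t\le T$ be a positive multiple of $Q$, and put $J=\theta_{t-1}^1-\theta_{t-1}^2$. Since $\theta_t^1=\theta_t^2$, $J$ is the difference of the two workers' increments at time $t$. The inequality $|\sin(a-a')|\le|\sin a|+|\sin a'|$ then gives $\E\sin^2J\le8b'\tau_t$.

Let $\delta_s$ be the $\theta$-coordinate of $u_s^2-u_s^1$. Within a round,
\[
\delta_{s+1}=(1-\alpha)\delta_s+2\alpha+(n_s^2-n_s^1)_\theta,
\qquad\text{and}\qquad J=\hat\gamma\sum_{k=1}^{Q-1}\delta_{t-Q+k}.
\]
We use two cases.
\begin{itemize}
\item If $t\ge2Q$, then $\delta_{t-Q}=0$ and $\E\delta_{t-Q+k}=2(1-(1-\alpha)^k)\ge\alpha k$. Thus $\E J\gtrsim1/Q$.
\item If $t=Q$ and line~3 is omitted, then $\delta_1=2+(n_0^2-n_0^1)_\theta$ and $\E\delta_k=2$. Thus $\E J\gtrsim1$.
\end{itemize}
In both cases $0<\E J\le2\hat\gamma Q\le1$. Also, $J-\E J$ is a linear combination of the $(n_s^2-n_s^1)_\theta$ with $t-Q\le s<t$, with deterministic coefficients in $[0,1]$. Consequently,
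\begin{equation}\label{eq:window}
\tfrac14(\E J)^2\le\sin^2(\E J)\le2\,\E\sin^2J+2\operatorname{Var}J\le16\,b'\sum_{s=t-Q}^{t}\tau_s .
\end{equation}

\emph{The noise persists for $Q^2$ steps.} Put $e_t=(\bar u_{t+1})_\omega-\bar\omega_t$ and $e_{-1}=0$. Then $e_t=(1-\alpha)e_{t-1}+(\bar n_t)_\omega$ and $\bar\omega_{t+1}=(1-\hat\gamma)\bar\omega_t-\hat\gamma e_t$. Hence $\bar\omega_t=-\sum_{s<t}\lambda_{t-s}(\bar n_s)_\omega$, where
\[
\lambda_k=\hat\gamma\sum_{l=0}^{k-1}(1-\alpha)^l(1-\hat\gamma)^{k-1-l}\ge(1-\alpha)^k\big(1-(1-\hat\gamma)^k\big).
\]
In particular, $\lambda_k\gtrsim1$ for $Q\le k\le Q^2$. By orthogonality,
\[
\sum_{t<T}\E\|\nabla\Phi(\bar x_t)\|^2=\frac14\sum_{0\le s<t<T}\lambda_{t-s}^2\tau_s\gtrsim Q^2\sum_{0\le s<T-Q^2}\tau_s .
\]
At least $T/(2Q)$ multiples of $Q$ lie in $[2Q,T-Q^2)$, and each $s$ belongs to at most two of the corresponding windows in \eqref{eq:window}. So the last sum is $\gtrsim T/(b'Q^3)$, which proves (i). Without line~3, the window $t=Q$ alone contributes $\gtrsim1/b'$, which proves (ii).
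\end{proof}

\end{document}
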